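# A Sharp Threshold for Spurious Maxima of the Likelihood with Class-Conditional Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When the labels of a logistic regression are flipped at random, the log-likelihood is not concave. It is known to have a single stationary point in a ball of radius $r$, but existing proofs need a sample size exponential in $r$. We determine when this uniqueness holds. For centered Gaussian features and $n/p\to\infty$, with $p$ fixed or growing, it holds up to the radius
$$r_*=\frac{I\,n}{(p-1)\log(n/p)}$$
and fails beyond it, where $I$ is an explicit constant. Above $r_*$ we find the exact exponent of the number of separated local maxima, with high probability. The unconstrained likelihood has at least $(n/p)^{(p-1)(1-o(1))}$ of them. Below a constant multiple of $r_*$, and for a wider class of designs, projected gradient descent finds the global maximum likelihood estimator from any starting point in polynomial time. In contrast, every convex loss is less efficient by a factor that grows polynomially with the signal strength.

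## 1. Introduction

Binary responses are often recorded with error, for example by an imperfect diagnostic test or a careless annotator. If the error rates depend only on the true class and are known, a logistic model can be fitted in two ways. One maximizes the likelihood of the observed labels (Magder and Hughes, 1997), which is efficient but non-convex. The other minimizes a convex unbiased estimate of the clean loss (Natarajan et al., 2018).

Song et al. (2020) compared these approaches. Their case for the likelihood rests on the fact that, for large $n$, it has only one stationary point in a fixed ball containing the true parameter. The ball has to grow with the signal, however, and a strong signal is where the likelihood has the most to gain. This article asks how large the ball may be, and what the likelihood looks like when the ball is too large.

### 1.1 Related Work

The uniqueness result of Song et al. (2020, Section 4) builds on Mei et al. (2018). Both arguments bound the curvature by its minimum over an interval of length of order $r$. For the logistic link this is exponentially small, so they cover only radii of order $\log(n/p)$.

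A second line of work studies empirical risk landscapes at fixed $n/p$ through the Kac–Rice formula (Maillard et al., 2020, 2026; Montanari and Saeed, 2026). The rigorous counts there concern the expected number of critical points. An expected count can exclude spurious optima, but cannot show that a typical sample has any. Auer et al. (1995) constructed data sets on which a single neuron has exponentially many local minima. We show that this also happens for typical samples from a correctly specified model.

For clean labels the problem is convex, and the role of the signal strength has been studied by Hsu and Mazumdar (2024), Chardon et al. (2024), and Chen and Mazumdar (2026). Our local norm is a rescaling of the Hessian proxy of Chardon et al. For noisy halfspaces, Diakonikolas et al. (2020) showed that stationary points of a smooth population loss are close to the truth, with a sample size polynomially larger than optimal. Near-optimal sample sizes are attained by multi-stage localization (e.g., Yan and Zhang, 2017).

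Our threshold is a high-dimensional relative of the law of Erdős and Rényi (1970) for maximal moving averages. The proof borrows two devices from random combinatorics: boosting a weak second-moment bound by concentration (Frieze, 1990), and transferring events from a planted model (Achlioptas and Coja-Oghlan, 2008).

### 1.2 Our Contributions

Write $B$ for the norm of the true parameter. We establish the following.

- The critical radius for uniqueness, with its exact constant, and the exact exponent of the number of separated spurious maxima above it (Theorem 4). Spurious maxima also exist without any constraint (Theorem 5).
- A finite-sample guarantee that $n\gtrsim rp\log(er)$ suffices for uniqueness, global optimality, and linear convergence of gradient descent (Theorem 2). By Theorem 4, even the logarithm is necessary.
- A single choice of radius for which every stationary point estimates the direction at a near-minimax rate, for all $B\in[1,\infty]$ (Corollary 3). Every convex loss gives up a factor of order $B$ in variance for the direction and $B^3$ for the norm (Proposition 1).

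Section 2 describes the model, and Section 3 compares convex and non-convex losses. Sections 4 and 5 treat the unimodal and multimodal regimes, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Setup

We observe i.i.d. pairs $(x_i,z_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, with $p\ge2$ and $n\ge3p$. The clean label equals one with probability $\sigma(x^\top\beta_0)$, where $\sigma(t)=1/(1+e^{-t})$. Zeros are flipped with probability $\rho_0$ and ones with probability $\rho_1$. The rates are known and fixed, with $\rho_0,\rho_1>0$ and $\rho_0+\rho_1<1$. Thus
$$\mathbb P(z=1\mid x)=m(x^\top\beta_0),\qquad m(t)=\rho_0+(1-\rho_0-\rho_1)\sigma(t).$$
The negative log-likelihood is
$$L_n(\beta)=\frac1n\sum_{i=1}^n\ell(x_i^\top\beta,z_i),\qquad \ell(t,z)=-z\log m(t)-(1-z)\log(1-m(t)).$$
Its derivative in the linear predictor is $\psi(t,z)=\omega(t)\{m(t)-z\}$, where $\omega=m'/\{m(1-m)\}>0$. Since $m$ is bounded away from 0 and 1,
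$$|\psi|+|\psi'|+|\psi''|\le Ce^{-|t|},\tag{1}$$
where primes denote derivatives in $t$.

Let $\mathbb B(r)$ be the closed Euclidean ball of radius $r$. A point $\beta\in\mathbb B(r)$ is *stationary in* $\mathbb B(r)$ if $\langle\nabla L_n(\beta),\beta'-\beta\rangle\ge0$ for all $\beta'\in\mathbb B(r)$. Such a point satisfies $\nabla L_n(\beta)=-\tau\beta$ for some $\tau\ge0$. Every local minimizer of $L_n$ over $\mathbb B(r)$ is stationary.

We use one of two design conditions.

**A1.** *There is $K\ge1$ such that, for all orthonormal $w,v$, the pair $(x^\top w,x^\top v)$ has a density $q$ with $q(a)\le Ke^{-\|a\|^2/K}$ everywhere and $q(a)\ge1/K$ for $\|a\|\le1/K$.*

**A1′.** *$x\sim\mathcal N(0,I_p)$.*

Condition A1′ implies A1. A general covariance is covered by a linear change of variables. Neither condition allows a constant coordinate, so the model has no intercept.

## 3. Convex and Non-Convex Losses under a Strong Signal

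### 3.1 The Cost of Convexity

Call a loss $\phi(t,z)$ *Fisher consistent* if $m(t)\phi'(t,1)+(1-m(t))\phi'(t,0)=0$ for all $t$. The convex surrogate studied by Song et al. (2020) is an example. The next result explains why the landscape of $L_n$ matters most when $B=\|\beta_0\|$ is large.

**Proposition 1.** *Assume A1′ and $B\ge1$. Let $\phi$ be Fisher consistent, twice differentiable and convex in $t$, with $\phi'\not\equiv0$. The sandwich covariance of its M-estimator has eigenvalues at least $cB^2$ orthogonally to $\beta_0$ and at least $cB^6$ along $\beta_0$. The corresponding eigenvalues of the inverse Fisher information are of order $B$ and $B^3$.*

### 3.2 Notation

Throughout,
$$\alpha=n/p,\qquad u=(p-1)\log\alpha.$$
We write $\|\cdot\|$ for the Euclidean or operator norm, and define
$$s_\beta=(1+\|\beta\|^2)^{1/2},\qquad \|\Delta\|_\beta^2=\Delta^\top(I_p+\beta\beta^\top)^{-1}\Delta,\qquad s_0=s_{\beta_0}.$$
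The local norm $\|\Delta\|_\beta$ divides the component of $\Delta$ along $\beta$ by $s_\beta$ and leaves the rest unchanged. Positive constants $c,C$ may change between occurrences. They depend only on $\rho_0,\rho_1,K$ unless stated otherwise.

## 4. Estimation in the Unimodal Regime

Only about $n/s_\beta$ observations lie in the band $|x^\top\beta|=O(1)$, and by (1) these determine the gradient at $\beta$. The landscape is simple as long as every band holds a large multiple of $u$ observations.

**Theorem 2.** *Assume A1. There is $c_0>0$ such that, if*
$$1\le r\le c_0\,\alpha/\log\alpha\qquad\text{and}\qquad\|\beta_0\|\le r/2,$$
*then the following hold with probability at least $1-2e^{-u}$.*

1. *$L_n$ has exactly one stationary point $\widehat\beta$ in $\mathbb B(r)$, and $\widehat\beta$ minimizes $L_n$ over all of $\mathbb R^p$.*
2. *For all $\beta\in\mathbb B(r)$,*
$$\langle\nabla L_n(\beta),\beta-\widehat\beta\rangle\ge cr^{-3}\|\beta-\widehat\beta\|^2.\tag{2}$$
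*Projected gradient descent with step size $c'r^{-3}$, for a small enough constant $c'$, comes within distance $\epsilon$ of $\widehat\beta$ in $O(r^6\log(2r/\epsilon))$ iterations from any starting point in $\mathbb B(r)$.*
3. *For any given $\xi\in[0,u]$, outside a further event of probability $e^{-\xi}$,*
$$\|\widehat\beta-\beta_0\|_{\beta_0}^2\le Cs_0(p+\xi)/n.$$

The ball need not contain $\beta_0$ for its direction to be estimated. In the next statement, $B=\infty$ means that the clean label is the indicator of a halfspace through the origin, and $\beta_0$ stands for its normal direction.

**Corollary 3.** *Assume A1′, and take $r=c_0\alpha/\log\alpha\ge1$. Let $B\in[1,\infty]$ and $\xi\in[0,u]$. With probability at least $1-2e^{-u}-e^{-\xi}$, every stationary point $\beta$ in $\mathbb B(r)$ satisfies*
$$\angle(\beta,\beta_0)\le C\left(\sqrt{\frac{p+\xi}{nB}}+\frac{p\log(n/p)}{n}\right).$$

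Up to logarithmic factors, this matches the minimax lower bounds of Hsu and Mazumdar (2024) for clean labels. Those bounds also apply here, since noisy labels can be simulated from clean ones.

## 5. The Threshold and the Multimodal Regime

### 5.1 Two Rate Constants

For $b\in[0,\infty]$, define a measure on triples $(t,y,z)\in\mathbb R^2\times\{0,1\}$ by
$$d\nu_b=\frac{e^{-y^2/2}}{2\pi}\,m(by)^z\{1-m(by)\}^{1-z}\,dt\,dy,$$
where $m(\pm\infty)$ are the limits of $m$. This is the limiting intensity of the observations in the band of a long vector $\beta$. Here $t=x^\top\beta$, while $y$ is the coordinate of $x$ along the part of $\beta_0$ orthogonal to $\beta$, and $b$ is the length of that part. Put
$$J_b(\lambda,\mu)=\int\left(1-e^{-\psi(t,z)(\lambda t+\mu y)}\right)d\nu_b,\qquad I_b=\max_{\lambda\ge0,\ \mu\in\mathbb R}J_b(\lambda,\mu).$$
Only $I_0$ and $I_\infty$ are needed, and they depend only on the noise rates. Appendix B.1 shows that $0<I_0<I_\infty<\infty$ and
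$$I_0=\frac1{\sqrt{2\pi}}\max_{\lambda\ge0}\int_{\mathbb R}\left\{1-m(0)e^{-\lambda t\psi(t,1)}-(1-m(0))e^{-\lambda t\psi(t,0)}\right\}dt.$$

### 5.2 The Sharp Threshold

Call a set of nonzero vectors *separated* if its pairwise angles are at least $1/r$. Let $N_{\rm stat}$ be the largest size of a separated set of stationary points in $\mathbb B(r)$. Let $N_{\rm bad}$ be the largest size of a separated set of local minimizers of $L_n$ over $\mathbb B(r)$ that satisfy $\beta^\top\beta_0\le0$. These minimizers classify the clean label no better than chance. Clearly $N_{\rm bad}\le N_{\rm stat}$.

**Theorem 4.** *Assume A1′. Consider any sequence of problems with $n/p\to\infty$, $B=o(r)$, and*
$$\frac{n}{r(p-1)\log(n/p)}\to\kappa\in(0,\infty),\qquad\frac{\log(1+B)}{\log(n/p)}\to\gamma\in[0,1].$$
*Define*
$$\Phi=\max\{1-\gamma-\kappa I_0,\ 1-\kappa I_\infty\}.$$

1. *If $\Phi<0$, then with probability tending to one $L_n$ has exactly one stationary point in $\mathbb B(r)$, and it is the global maximum likelihood estimator.*
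2. *If $\Phi>0$, then both $N_{\rm stat}$ and $N_{\rm bad}$ equal $(n/p)^{(p-1)(\Phi+o_p(1))}$.*

The critical radius is therefore
$$r_*=\min\left\{\frac{I_0}{1-\gamma},\ I_\infty\right\}\frac{n}{(p-1)\log(n/p)}.$$
In the classical regime, with $p$ and $\beta_0$ fixed, $r_*\sim I_0n/\{(p-1)\log n\}$, whatever the value of $\beta_0$.

The two terms of $\Phi$ come from two sets of directions. Within angle $1/B$ of $\pm\beta_0$ there are about $(r/B)^{p-1}$ distinct bands. Their labels carry little directional information, so each becomes a trap at the lower large-deviation cost $I_0n/r$. Elsewhere there are about $r^{p-1}$ bands, each with the higher cost $I_\infty n/r$.

The minimizers in Theorem 4 may lie on the boundary of the ball. Removing the constraint does not remove the phenomenon.

**Theorem 5.** *Assume A1′ and $n/p\to\infty$, with $\beta_0$ arbitrary. For every $\eta>0$, with probability tending to one, $L_n$ has at least $(n/p)^{(p-1)(1-\eta)}$ local minimizers over $\mathbb R^p$ that satisfy $\beta^\top\beta_0\le0$.*

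The same proofs apply to the squared loss $(z-m(t))^2/2$, for which $\omega=m'$. With that loss they also cover clean labels, provided $B$ is bounded in Theorems 4 and 5, so that only $I_0$ enters and $\Phi=1-\kappa I_0$. This gives the sharp radius in the binary classification example of Mei et al. (2018), for the logistic link and Gaussian features.

## 6. Conclusion

For centered Gaussian features, the noisy-label likelihood stays unimodal on a ball whose radius is almost linear in $n/p$. At an explicit radius, spurious maxima appear, and their number is exponential in $p\log(n/p)$. Well inside that radius, plain gradient descent computes an estimator whose efficiency no convex Fisher-consistent loss approaches when the signal is strong.

Our results do not cover an intercept, which lets the band move into the tails of the design. They also do not cover the positive-unlabeled likelihood, for which $\rho_0=0$ and (1) fails. We have not determined the exact constant for non-Gaussian designs or for $B\asymp r$.

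## Appendix A. Proofs for Results in Sections 3 and 4

### A.1 Two Lemmas

Write $P_n$ and $P$ for empirical and population averages, $L=\mathbb EL_n$, and $X$ for the design matrix.

The dual of $\|\cdot\|_\beta$ is $\|v\|_{\beta,*}=(\|v\|^2+(\beta^\top v)^2)^{1/2}$, whose maximum on the unit sphere is $s_\beta$. If $D=\|\beta'-\beta\|_\beta$, the triangle inequality gives $\big|\|v\|_{\beta',*}-\|v\|_{\beta,*}\big|\le D\|v\|_{\beta,*}$. Hence
$$(1-D)\|\Delta\|_{\beta'}\le\|\Delta\|_\beta\le(1+D)\|\Delta\|_{\beta'},\qquad|s_{\beta'}-s_\beta|\le Ds_\beta.\tag{3}$$

We use Bernstein's inequality in the following form. If $\mathbb E|V|^k\le k!\,C^k/s$ for all $k\ge2$, then
$$|(P_n-P)V|\le C'\left(\sqrt{\xi/(ns)}+\xi/n\right)\tag{4}$$
with probability at least $1-2e^{-\xi}$.

**Lemma 6.** *Assume A1. Let $t=x^\top\beta$, $d=x^\top\Delta$ and $D=\|\Delta\|_\beta$.*

*(a) For $j\in\{0,1,2\}$ and integers $k\ge1$, $\mathbb E(e^{-|t|}|d|^j)^k\le k!\,C^kD^{jk}/s_\beta$. Also $\mathbb Ee^{-|t|}|d|^3\le CD^3/s_\beta$.*

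*(b) We have*
$$\mathbb E\,\omega(t)\{m(t)-m(t-d)\}d\ge cD\min(D,1)/s_\beta,$$
$$\mathbb E\,\omega(t)m'(t)d^2\ge cD^2/s_\beta,\qquad\mathbb E\{m(t)-m(t-d)\}^2\ge c\min(D,1)^2/s_\beta.$$

**Proof.** Choose orthonormal $w,v$ with $\beta=\|\beta\|w$ and $\Delta\in\operatorname{span}(w,v)$. Put $g=x^\top w$ and $y=x^\top v$. Then $d$ is a linear form of norm $D$ in $(s_\beta g,y)$, and $s_\beta^2g^2=g^2+t^2$. So, for $j\le3$,
$$e^{-|t|}|d|^j\le CD^je^{-|t|/2}(1+g^2+y^2)^{j/2}.\tag{5}$$
Part (a) follows from the upper bound in A1 and the two estimates
$$(1+g^2+y^2)^ke^{-(g^2+y^2)/(2K)}\le k!\,C^k,\qquad\iint e^{-\|\beta\||g|/2-(g^2+y^2)/(2K)}\,dg\,dy\le C/s_\beta.$$

On the ellipse $s_\beta^2g^2+y^2\le K^{-2}$ we have $|t|\le1$, and the density is at least $1/K$. On a fixed fraction of this ellipse, $|d|\ge D/(2K)$. Thus $\mathbb P(|t|\le1,\ |d|\ge cD)\ge c/s_\beta$. The integrands in (b) are nonnegative, and $|m(t)-m(t-d)|\ge c\min(|d|,1)$ when $|t|\le1$. This proves (b). ∎

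**Lemma 7.** *Assume A1 and $\alpha\ge C$, with any conditional law of $z$ given $x$. Let $(F_0,F_1,F_2)=(e^{-|t|},\psi,\psi')$. There is an event $\mathcal E$ of probability at least $1-e^{-u}$ on which $\|X\|^2\le Cn$ and*
$$\left|(P_n-P)F_j(x^\top\beta,z)(x^\top\Delta)^j\right|\le C\left(\sqrt{\frac u{ns_\beta}}+\frac un\right)\|\Delta\|_\beta^j\tag{6}$$
*for $j=0,1,2$, all $\beta\in\mathbb B(\alpha)$, and all $\Delta$.*

**Proof.** By A1, $(x^\top v)^2$ is sub-exponential uniformly over unit vectors $v$. For a fixed set $S$ of rows, Bernstein's inequality and a net of the sphere give $\|X_S\|^2\le C(|S|+p+\xi)$ with probability at least $1-e^{-\xi}$. There are at most $(e\alpha)^p$ sets with $|S|\le p$. So, with probability at least $1-e^{-u}/2$,
$$\|X\|^2\le Cn,\qquad\max_{|S|\le p}\|X_S\|^2\le Cu.$$

Take $\alpha^{-10}$-nets of $\mathbb B(\alpha)$ and of the unit sphere. They give at most $e^{Cu}$ pairs $(\beta',\Delta')$. By (1), (4) and Lemma 6(a), the bound (6) holds at all these pairs with probability at least $1-e^{-u}/2$.

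Now let $\beta\in\mathbb B(\alpha)$ and $\|\Delta\|=1$, and let $(\beta',\Delta')$ be the nearest pair. Since $\|\Delta\|_\beta\ge1/(2\alpha)$, (3) gives $\|\Delta'\|_{\beta'}\asymp\|\Delta\|_\beta$ and $s_{\beta'}\asymp s_\beta$. The set $S=\{i:|x_i^\top(\beta-\beta')|>\alpha^{-5}\}$ has at most $Cn\alpha^{-10}\le p$ elements. By (5), its contribution to either empirical average is at most
$$C\|\Delta\|_\beta^j(|S|+2\|X_S\|^2)/n\le C\|\Delta\|_\beta^j\,u/n.$$
Since $F_j$ is bounded and Lipschitz and $\|X\|^2\le Cn$, the contributions of the other indices differ by at most $C\alpha^{-5}$. The same holds for the two population averages. Finally, $\alpha^{-5}\le C\|\Delta\|_\beta^ju/n$. ∎

### A.2 Proof of Proposition 1

Fisher consistency gives $\phi'(t,z)=\widetilde\omega(t)\{m(t)-z\}$ with $\widetilde\omega=\phi'(\cdot,0)-\phi'(\cdot,1)$. Since $\widetilde\omega m'=m\phi''(\cdot,1)+(1-m)\phi''(\cdot,0)$, we have $\widetilde\omega\ge0$. Convexity says that $\widetilde\omega m$ is nondecreasing and $\widetilde\omega(1-m)$ is nonincreasing. Thus $\rho_0\widetilde\omega(t)\le\widetilde\omega(t')\le\widetilde\omega(t)/\rho_1$ for $t<t'$. After rescaling $\phi$, we may assume $\widetilde\omega\asymp1$.

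The score covariance $\mathbb E\,\widetilde\omega^2m(1-m)xx^\top$ is then at least $cI_p$. By Lemma 6(a), the Hessian $\mathbb E\,\widetilde\omega m'xx^\top$ is at most $Cs_0^{-1}(I_p+\beta_0\beta_0^\top)^{-1}$. By symmetry, both matrices act as scalars on $\operatorname{span}(\beta_0)$ and on its orthogonal complement. This gives the lower bounds $cs_0^6$ and $cs_0^2$. By Lemma 6, the Fisher information $\mathbb E\,\omega m'xx^\top$ is within constant factors of $s_0^{-1}(I_p+\beta_0\beta_0^\top)^{-1}$. ∎

### A.3 Proof of Theorem 2

Work on $\mathcal E$. For $\beta\in\mathbb B(r)$, the right side of (6) is at most $\varepsilon\|\Delta\|_\beta^j/s_\beta$ with $\varepsilon=C\sqrt{c_0}$. We first fix a small constant $\delta\le1/4$, and then take $c_0$ small.

*Near $\beta_0$.* The ellipsoid $E=\{\beta:\|\beta-\beta_0\|_{\beta_0}\le\delta\}$ lies inside $\mathbb B(r)$. Lemma 6(b) bounds $\nabla^2L(\beta_0)$ from below. Lemma 6(a) and Hölder's inequality bound the third derivative of $L$. With (3) and (6), we obtain on $E$
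$$\Delta^\top\nabla^2L_n(\beta)\Delta\ge(c-C\delta-C\varepsilon)\|\Delta\|_{\beta_0}^2/s_0\ge c'\|\Delta\|_{\beta_0}^2/s_0.$$
Hence the minimizer $\widehat\beta$ of $L_n$ over $E$ satisfies
$$\|\widehat\beta-\beta_0\|_{\beta_0}\le Cs_0\|\nabla L_n(\beta_0)\|_{\beta_0,*}\le C\varepsilon<\delta.\tag{7}$$
So $\nabla L_n(\widehat\beta)=0$. Strong convexity gives (2) on $E$, since $\|\Delta\|_{\beta_0}\ge\|\Delta\|/s_0$. Bounding $\|\nabla L_n(\beta_0)\|_{\beta_0,*}$ in (7) by (4), applied on a $1/2$-net of the local unit ball, proves part 3.

*Away from $\beta_0$.* Let $\beta\in\mathbb B(r)\setminus E$ and $D=\|\beta-\beta_0\|_\beta$. By (3) and (7), $D\ge\delta/2$ and $\|\widehat\beta-\beta_0\|_\beta\le C\varepsilon(1+D)\le D$. Lemma 6 and (6) give
$$\langle\nabla L_n(\beta),\beta-\widehat\beta\rangle\ge\{c\delta D-\varepsilon D-C\varepsilon(1+D)\}/s_\beta\ge c'D/s_\beta.$$
Also $\|\beta-\widehat\beta\|^2\le2r\cdot2s_\beta D$, so (2) holds here as well.

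A stationary point makes the left side of (2) nonpositive, and therefore equals $\widehat\beta$. The gradient is $C$-Lipschitz on $\mathcal E$. By (2), a projected step of size $h$ multiplies $\|\beta-\widehat\beta\|^2$ by at most $1-2chr^{-3}+Ch^2$. This proves part 2.

*Global optimality.* Write $t=x^\top\beta$, $t_0=x^\top\beta_0$ and $V=\ell(t,z)-\ell(t_0,z)$. Then $|V|\le C|m(t)-m(t_0)|$, and $\mathbb EV\ge c\,\mathbb E\{m(t)-m(t_0)\}^2$ by Pinsker's inequality. So $V$ is bounded and $\mathbb EV^2\le C\,\mathbb EV$.

Apply Bernstein's inequality on an $\alpha^{-10}$-net of $\mathbb B(\alpha)$, and use that $L_n$ and $L$ are $C$-Lipschitz. Outside a further event of probability $e^{-u}$,
$$L_n(\beta)-L_n(\beta_0)\ge\tfrac12\{L(\beta)-L(\beta_0)\}-Cu/n\qquad\text{on }\mathbb B(\alpha).$$
For $\beta\notin E$, Lemma 6(b) at $\beta_0$ shows that this is at least $c/s_0-Cu/n$.

If $\|\beta\|>\alpha$, put $\beta'=\alpha\beta/\|\beta\|$. By (1), Lemma 6(a) and (6),
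$$|L_n(\beta)-L_n(\beta')|\le CP_ne^{-|x^\top\beta'|}\le Cu/n.$$
Since $s_0u/n\le2c_0$, we conclude that $L_n(\beta)>L_n(\beta_0)\ge L_n(\widehat\beta)$ for all $\beta\notin E$. ∎

### A.4 Proof of Corollary 3

For $B\le r/2$, the claim follows from Theorem 2(3). It is trivial if $r$ is bounded. Assume therefore that $B>r/2$ and $r$ is large, and work on $\mathcal E$.

Let $\beta_*$ have the direction of $\beta_0$ and norm $r/2$. Put $t_*=x^\top\beta_*$ and $D=\|\beta-\beta_*\|_\beta$. Since $\{m(t_0)-m(t_*)\}t_*\ge0$,
$$\{m(t)-m(t_0)\}(t-t_*)\ge\{m(t)-m(t_*)\}(t-t_*)-|t|.$$
Lemma 6 and (6) give
$$s_\beta\langle\nabla L_n(\beta),\beta-\beta_*\rangle\ge cD\min(D,1)-C-\varepsilon D.$$
A stationary point thus has $D\le C$. This implies $\|\beta\|\ge1$ and $(r/2)\sin\angle(\beta,\beta_0)\le C$.

It remains to exclude obtuse angles. At such an angle, $\mathbb E[m(t_0)-m(0)\mid t]$ has sign opposite to $t$, because $x$ is Gaussian and $m-m(0)$ is odd and increasing. Hence
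$$\langle\nabla L(\beta),\beta\rangle\ge\mathbb E\,\omega(t)\{m(t)-m(0)\}t\ge c/s_\beta.$$
By (6), $\langle\nabla L_n(\beta),\beta\rangle>0$, which contradicts stationarity. ∎

## Appendix B. Proofs for Results in Section 5

Throughout this appendix $x$ is Gaussian, $\alpha\to\infty$, and
$$M:=n/r=(\kappa+o(1))u.$$
Thus $p=o(M)$ and $\log r\sim\log\alpha$. Constants may also depend on $\kappa$.

A spherical cap of angular radius $\theta\le\pi/2$ has normalized measure between $(c\theta)^{p-1}$ and $(C\theta)^{p-1}$, with absolute constants. We use the resulting packing and covering bounds freely.

By Lemmas 6 and 7, on $\mathcal E$ and for $\|\beta\|\asymp r$,
$$|\langle\nabla L_n(\beta),\Delta\rangle|\le C\|\Delta\|_\beta/r,\qquad|\Delta^\top\nabla^2L_n(\beta)\Delta'|\le C\|\Delta\|_\beta\|\Delta'\|_\beta/r.\tag{8}$$

### B.1 The Band Limit and the Rate Constants

For $\beta\ne0$, let $\vartheta=\angle(\beta,\beta_0)$. Let $v$ be the unit vector along the part of $\beta_0$ orthogonal to $\beta$, or any unit vector orthogonal to $\beta$ if that part vanishes. Put $t=x^\top\beta$, $y=x^\top v$ and $b(\beta)=B\sin\vartheta$. Then
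$$x^\top\beta_0=B(t\cos\vartheta/\|\beta\|+y\sin\vartheta).\tag{9}$$
Moreover, $\|\beta\|$ times the density of $(t,y)$ is $(2\pi)^{-1}\exp\{-t^2/(2\|\beta\|^2)-y^2/2\}$.

Suppose $B=o(r)$. Since $m$ is Lipschitz, for each fixed $G$ with $|G|\le Ce^{-|t|/2+C|y|}$,
$$\|\beta\|\,\mathbb EG(t,y,z)=\int G\,d\nu_{b(\beta)}+o(1),\tag{10}$$
uniformly over $\|\beta\|\asymp r$.

Write $\zeta=\psi(t,z)(\lambda t+\mu y)$. By (1), $J_b$ is finite, smooth and concave. Since $1-e^{-\zeta}\le\zeta-\min(\zeta,0)^2/2$ and $\psi(t,1)<0<\psi(t,0)$, $J_b$ tends to $-\infty$ as $|(\lambda,\mu)|\to\infty$. So the maximum defining $I_b$ is attained.

For a standard normal $y$ we have $\mathbb Em(by)=m(0)$. Hence
$$J_b(\lambda,0)=J_0(\lambda,0)\qquad\text{for every }b.\tag{11}$$
The function $J_0$ is even in $\mu$, so it has a maximizer $(\lambda_0,0)$. This gives the formula for $I_0$ in Section 5.1. The derivative $\partial_\lambda J_0(0,0)$ is a positive multiple of $\int\omega(t)\{m(t)-m(0)\}t\,dt>0$, so $I_0>0$.

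Under $\nu_\infty$, the variable $y$ has positive mean given $z=1$ and negative mean given $z=0$. Therefore $\partial_\mu J_\infty(\lambda_0,0)<0$. With (11), this gives $I_\infty>I_0$.

### B.2 Proof of Theorem 4: Upper Bound

Apply Theorem 2 with a radius $r_1<r$ such that $r_1\asymp r$. With probability tending to one, the global minimizer is the only stationary point of norm at most $r_1$. It remains to examine the shell $r_1\le\|\beta\|\le r$.

Fix a small $\delta>0$. Form a grid on the shell from geometrically spaced radii with ratio $1+\delta/4$ and a maximal $\delta/(4r)$-separated set of directions. Each $\beta'$ in the shell is assigned to a grid point $\beta$ with $\|\beta'-\beta\|_\beta\le\delta$ and $\angle(\beta,\beta')\le\delta/(4r)$.

By dominated convergence, there is $b_\delta$ such that the maximizer of $J_\infty$ gives $J_b\ge I_\infty-\delta$ for all $b>b_\delta$. At a grid point with $b(\beta)>b_\delta$, let $(\lambda,\mu)$ be this maximizer. At the other grid points take $(\lambda,\mu)=(\lambda_0,0)$, so that $J_{b(\beta)}=I_0$ by (11). Set $\Delta=\lambda\beta+\mu v$, and note that $\|\Delta\|_\beta\le C$.

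Suppose that $\mathcal E$ holds and a stationary point $\beta'$ is assigned to $\beta$. Then $\nabla L_n(\beta')=-\tau\beta'$ with $0\le\tau\le C/r^2$, by (8). Also $\langle\beta',\Delta\rangle\ge-|\mu|\delta$. So $\langle\nabla L_n(\beta'),\Delta\rangle\le C\delta/r$, and the Hessian bound in (8) yields
$$\sum_{i=1}^n\zeta(t_i,y_i,z_i)=n\langle\nabla L_n(\beta),\Delta\rangle\le C\delta\,n/\|\beta\|.\tag{12}$$
By Markov's inequality and (10), the probability of (12) is at most
$$e^{C\delta n/\|\beta\|}(\mathbb Ee^{-\zeta})^n\le\exp\left\{-\frac n{\|\beta\|}\left(J_{b(\beta)}(\lambda,\mu)-C\delta-o(1)\right)\right\}.$$
Here $n/\|\beta\|\ge M$.

The grid has $e^{u(1+o(1))}$ points. Those with $b(\beta)\le b_\delta$ lie within angle $O_\delta(1/(1+B))$ of $\pm\beta_0$, so there are at most $e^{u(1-\gamma+o(1))}$ of them. The expected number of grid points satisfying (12) is therefore at most
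$$e^{u(\Phi+C\delta+o(1))}.$$

If $\Phi<0$, this tends to zero for small $\delta$, which proves part 1. At most one member of a separated set is assigned to each grid point. So, if $\Phi>0$, Markov's inequality and $\delta\downarrow0$ give $N_{\rm stat}\le e^{u(\Phi+o_p(1))}$. ∎

### B.3 Proof of Theorem 4: Lower Bound, and Proof of Theorem 5

Fix $b\in\{0,\infty\}$. A *tilt* is a bounded, compactly supported function $f(t,y,z)$. We associate with it
$$d\nu=e^fd\nu_b,\qquad A_f=\int(e^f-1)\,d\nu_b,\qquad E_f=\int f\,d\nu,\qquad I(f)=E_f-A_f\ge0.$$
We consider tilts satisfying
$$\int\psi y\,d\nu=0,\qquad\int\psi'\,d\nu>0,\qquad\int\psi'y^2\,d\nu>0.\tag{13}$$
Such a tilt is a *boundary tilt* if $\int\psi t\,d\nu<0$. It is an *interior tilt* if $\int\psi t\,d\nu=0$ and the $2\times2$ matrix $\int\psi'\,(t,y)^\top(t,y)\,d\nu$ is positive definite.

We use two lemmas, which are proved afterwards.

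**Lemma 8.** *For every $\eta>0$ there is a boundary tilt with $I(f)\le I_b+\eta$. There is also an interior tilt.*

**Lemma 9.** *If $b=0$, assume $B=o(r)$ and $\log(1+B)/\log\alpha\to\gamma_0$. If $b=\infty$, assume $B\to\infty$ and put $\gamma_\infty=0$. Let $f$ be a boundary or interior tilt with $\kappa I(f)<1-\gamma_b$, and let $\eta>0$. With probability tending to one, $L_n$ has a separated set of at least*
$$\exp\{u(1-\gamma_b-\kappa I(f)-\eta)\}$$
*local minimizers with $\beta^\top\beta_0\le0$. They are local minimizers over $\mathbb B(r)$ for a boundary tilt, and over $\mathbb R^p$ for an interior tilt.*

For Theorem 4(2), take $b=0$ if the first term attains the maximum defining $\Phi$, and $b=\infty$ otherwise. In the second case $I_\infty>I_0$ forces $\gamma>0$, so $B\to\infty$. Applying Lemma 9 to the boundary tilts of Lemma 8 gives $N_{\rm bad}\ge e^{u(\Phi-o_p(1))}$. Together with Appendix B.2, this proves the theorem.

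For Theorem 5, it suffices to consider subsequences on which $B$ is bounded or $B\to\infty$. Take $b=0$ or $b=\infty$ accordingly, so that $\gamma_b=0$. Fix an interior tilt $f$, and apply Lemma 9 with $r=n/(\kappa u)$ for a sufficiently small constant $\kappa$. ∎

**Proof of Lemma 8.** Let $(\lambda,\mu)$ maximize $J_b$, and put $d\nu^*=e^{-\zeta}d\nu_b$. The optimality conditions give
$$\int\psi y\,d\nu^*=0,\qquad\int\psi t\,d\nu^*\le0,\qquad\int\zeta\,d\nu^*=0.$$
In particular, the formula for $I(f)$ at $f=-\zeta$ equals $I_b$.

The second-order conditions hold weakly at no extra cost. Fix $(y,z)$ and define
$$H(t)=\int_0^{\psi(t,z)}e^{-s(\lambda t+\mu y)}\,ds.$$
This function vanishes as $t\to\pm\infty$. Integrating $H'$ over the line gives
$$\int\psi'e^{-\zeta}\,dt=\lambda\int\!\!\int_0^{\psi(t,z)}s\,e^{-s(\lambda t+\mu y)}\,ds\,dt\ge0,$$
because the inner integral is nonnegative for either sign of $\psi$. The density of $\nu_b$ does not depend on $t$. Hence $\int\psi'\,d\nu^*\ge0$ and $\int\psi'y^2\,d\nu^*\ge0$.

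We now make the inequalities strict. We have $m(0)\psi'(0,1)+(1-m(0))\psi'(0,0)=\omega(0)m'(0)>0$. So $\psi'>0$ on some box $R=[-t_1,t_1]\times[-1,1]\times\{z_*\}$. For $a_0>0$ with $a_0\ge t_1|a_1|+|a_2|$, consider the nonnegative measure
$$d\chi=\frac{a_0+a_1t+a_2y}{|\psi|}\,\mathbf 1_R\,dt\,dy.$$
It has bounded density with respect to $\nu_b$. Its moments $\int\psi t\,d\chi$ and $\int\psi y\,d\chi$ are nonzero constant multiples of $a_1$ and $a_2$. Its contributions to $\int\psi'$ and to $\int\psi'(t,y)^\top(t,y)$ are positive and positive definite, respectively.

For a boundary tilt, fix a small $a_0$ and take $|a_1|=a_0/(2t_1)$, with the sign that makes $\int\psi t\,d\chi<0$. Let $\nu^{(T)}$ equal $\nu^*$ on $\{|t|,|y|\le T\}$ and $\nu_b$ elsewhere. As $T\to\infty$, its moments and its value of $I$ converge to those of $\nu^*$. Choose $a_2=a_2(T)\to0$ so that $\nu=\nu^{(T)}+\chi$ satisfies $\int\psi y\,d\nu=0$. For large $T$, the function $f=\log(d\nu/d\nu_b)$ is a boundary tilt. Since $e^{-\zeta}$ is bounded above and below on $R$, we have $I(f)=I_b+O(a_0)+o(1)$.

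For an interior tilt, take $\nu=\nu_b+\chi$. Choose $a_1,a_2$ to cancel both first moments, and then take $a_0$ large. ∎

**Proof of Lemma 9.** Write $I=I(f)$. Constants may now depend on $f$.

*Step 1: candidate directions.* If $b=0$, let $U$ be the cap of angular radius $1/\{(1+B)\log\alpha\}$ around $-\beta_0$, with any center if $\beta_0=0$. If $b=\infty$, let $U$ be a cap of radius $\pi/8$ whose center makes angle $3\pi/4$ with $\beta_0$. For $w\in U$, define $v,t,y$ as in Appendix B.1 with $\beta=rw$. In both cases, (9) and dominated convergence give
$$r\,\mathbb EG(t,y,z)=\int G\,d\nu_b+o(1)\tag{14}$$
uniformly in $w\in U$, for $G$ as in (10).

Fix a small $\varepsilon>0$, and define $\theta$ by $(\theta r)^{p-1}=e^{M(I+2\varepsilon)}$. Then $U$ contains at least
$$\exp\{u(1-\gamma_b-\kappa(I+2\varepsilon)-o(1))\}$$
caps of radius $\theta$ whose centers are $4\theta$ apart. Each cap contains a set $W$ of $\lceil e^{M(I+\varepsilon)}\rceil$ unit vectors with pairwise angles at least $(\log\alpha)/r$, because $(c\theta r/\log\alpha)^{p-1}=e^{M(I+2\varepsilon-o(1))}$.

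We show that, with probability tending to one uniformly over the caps, there is a local minimizer within angle $1/r$ of $W$. By Markov's inequality, at least half of the caps then succeed, with probability tending to one. Their minimizers are separated, since $\theta r\to\infty$, and satisfy $\beta^\top\beta_0\le0$. This will prove the lemma.

*Step 2: some band looks tilted.* Let $f_w=f(t,y,z)$ in the coordinates of $w$, and let $S_w=\sum_if_w(x_i,z_i)$. Put $Z_w=\mathbb Ee^{f_w}$. Let $\mathbb Q_w$ be the law of the sample with density $e^{S_w}/Z_w^n$ relative to $\mathbb P$. The observations remain i.i.d. under $\mathbb Q_w$.

By (14), $Z_w^n=e^{M(A_f+o(1))}$. Under $\mathbb Q_w$, the sum $S_w$ has mean $M(E_f+o(1))$ and variance $O(M)$. Let $\mathcal F_w$ be the event that $S_w$ lies within $M^{2/3}$ of this mean. Then $\mathbb Q_w(\mathcal F_w)\to1$, and so
$$\mathbb P(\mathcal F_w)=e^{-M(I+o(1))}.$$

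For distinct $w,w'\in W$, the probability that $f_w$ and $f_{w'}$ are both nonzero is at most $C/\{r^2\sin\angle(w,w')\}=o(1/r)$. Hence $\mathbb Ee^{f_w+f_{w'}}=1+(2A_f+o(1))/r$. Markov's inequality gives
$$\mathbb P(\mathcal F_w\cap\mathcal F_{w'})\le e^{-2M(I-o(1))}.$$
Since $|W|\ge e^{M(I+\varepsilon)}$, the second-moment inequality yields
$$\mathbb P\Big(\bigcup_{w\in W}\mathcal F_w\Big)\ge e^{-o(M)}.\tag{15}$$

To boost this, we use Klein and Rio (2005, Theorems 1.1 and 1.2). Let $T$ be the maximum, over a finite class of centered functions with values in $[-1,1]$, of their sums over $n$ i.i.d. observations. Let $V$ be $2\mathbb ET$ plus the largest variance of these sums. Then
$$\mathbb P(|T-\mathbb ET|\ge a)\le2\exp\{-a^2/(2V+3a)\}.$$
Apply this, after rescaling, to $T=\max_{w\in W}(S_w-\mathbb ES_w)$. The variances and $\log|W|$ are $O(M)$, so $\mathbb ET=O(M)$ by Bernstein's inequality. Thus $|T-\mathbb ET|\le\varepsilon M/2$ outside an event of probability $2e^{-c_\varepsilon M}$.

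By (15), this concentration event intersects $\bigcup_w\mathcal F_w$ for large $M$. By (14), the means $\mathbb ES_w$ agree up to $o(M)$. It follows that
$$\mathbb P\Big(\max_{w\in W}S_w\ge M(E_f-2\varepsilon)\Big)\to1.\tag{16}$$

*Step 3: under $\mathbb Q_w$, the point $rw$ is trapped.* For $h=(h_1,h_2,h_\perp)$, with $h_\perp$ orthogonal to $w$ and $v$, put
$$\Delta(h)=h_1rw+h_2v+h_\perp,\qquad\Gamma_w(h)=r\,\langle\nabla L_n(rw+\Delta(h)),\Delta(h)\rangle.$$
Then $x^\top\Delta(h)=h_1t+h_2y+x^\top h_\perp$ and $\|\Delta(h)\|_{rw}\le\|h\|$. Under $\mathbb Q_w$, the variable $x^\top h_\perp$ is still $\mathcal N(0,\|h_\perp\|^2)$ and independent of $(t,y,z)$.

For $\|h\|\le1/2$, a Taylor expansion with (13) and (14) gives
$$\mathbb E_{\mathbb Q_w}\Gamma_w(h)=h_1\!\int\psi t\,d\nu+\int\psi'(h_1t+h_2y)^2d\nu+\|h_\perp\|^2\!\int\psi'\,d\nu+O(\|h\|^3)+o(1).$$
The cubic remainder is controlled by (3) and Lemma 6(a), since the density $e^{f_w}/Z_w$ is bounded.

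For an interior tilt, let $\mathcal H=\{h:\|h\|=\delta\}$. The linear term vanishes and the quadratic form is positive definite.

For a boundary tilt, let $\mathcal H=\{h:\|h\|=\delta,\ h_1\le0\}$. The linear and quadratic terms sum to at least $c|h_1|+c(h_2^2+\|h_\perp\|^2)-C\delta|h_1|$.

In both cases we can fix $\delta\in(0,1/2)$ and $c_1>0$ such that, for large $\alpha$, the mean is at least $3c_1$ throughout $\mathcal H$.

By (8), on $\mathcal E$ every $\Gamma_w$ is Lipschitz on $\{\|h\|\le1/2\}$ with some constant $C_1$. Take a $(c_1/C_1)$-net of $\mathcal H$. It has $e^{O(p)}=e^{o(M)}$ points. Let $\mathcal A_w$ be the event that $\Gamma_w<2c_1$ at some net point. Lemma 6(a) and (4), applied under $\mathbb Q_w$, give
$$\mathbb Q_w(\mathcal A_w)\le e^{-c_2M},$$
where $c_2>0$ does not depend on $\varepsilon$.

*Step 4: transfer to $\mathbb P$.* Changing measure,
$$\mathbb P\big(\mathcal A_w,\ S_w\ge M(E_f-2\varepsilon)\big)\le Z_w^ne^{-M(E_f-2\varepsilon)}\mathbb Q_w(\mathcal A_w)\le e^{-M(I-2\varepsilon+c_2-o(1))}.$$
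For $\varepsilon<c_2/3$, the sum of these bounds over $W$ tends to zero. Combining this with (16) and $\mathbb P(\mathcal E)\to1$, we find that with probability tending to one some $w\in W$ has $\Gamma_w\ge c_1$ on all of $\mathcal H$.

Let $\mathcal K=\{rw+\Delta(h):\|h\|\le\delta\}$, intersected with $\mathbb B(r)$ in the boundary case. This set is compact and convex, and contains $rw$. In the boundary case all its points have $h_1\le0$.

A minimizer $\beta=rw+\Delta(h)$ of $L_n$ over $\mathcal K$ satisfies $\langle\nabla L_n(\beta),rw-\beta\rangle\ge0$, that is, $\Gamma_w(h)\le0$. Hence $\|h\|<\delta$. So $\beta$ is a local minimizer over $\mathbb B(r)$ in the boundary case, and over $\mathbb R^p$ in the interior case. Its angle with $w$ is at most $\delta/\{r(1-\delta)\}\le1/r$. ∎
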